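# Near-Optimal Query Complexity of k-NN Mode Estimation at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how many noisy distance queries are needed to find, among $n$ points, the one whose $k^{th}$ nearest neighbour is closest. Earlier bounds charge for every pair of points. We give an algorithm that returns the exact answer with probability $1-\delta$ using $\widetilde O(Q_\delta)$ queries in expectation, for an explicit quantity $Q_\delta$. This quantity is at most a constant times the earlier bounds and can be smaller by a factor of order $n$. For distances without assumed structure, we prove a lower bound that matches up to logarithmic factors, for every $k$ and every $\delta\le0.01$, after rounding the instance by $O(\log n)$ ranks. Without rounding, the algorithm loses at most a further factor $\max\{1,\min(k,n-k)/\ln(1/\delta)\}^{1/4}$ against algorithms tailored to the instance. In the high-dimensional regime every algorithm loses this factor.**

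## I. INTRODUCTION

The sample point with the smallest $k$-nearest-neighbour ($k$-NN) distance is a standard estimator of the mode of a density [3]. Singhal, Pirojiwala and Karamchandani [1] compute it from noisy distances. Their main result, Theorem 2 of [1], bounds the number of queries by the cost of identifying the $k^{th}$ neighbour of every point.

Much less is needed. To discard a point, it is enough to show that fewer than $k$ of its distances lie below a threshold, and this count can often be made without looking at most pairs. First, we build an algorithm on this observation and prove it correct. Next, we bound its query complexity in both regimes of [1]. Finally, we prove lower bounds. As in the formulation of [1], neither symmetry nor the triangle inequality is assumed. Our upper bound therefore covers Euclidean data, but our lower bounds do not cover algorithms that rely on Euclidean geometry.

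## II. RELATED WORK

[2], the later version of [1], treats both regimes and proves a lower bound for the subproblem of finding one $k^{th}$ neighbour. Both papers build on [4]. Sharper upper bounds follow from work on bandits. [5] analyses a structured version of the LUCB algorithm [6], and [7] finds the group of arms with the best quantile. In our setting, the finite-arm bound of [7] has the form of eq. 6 below, which still has a term for every pair. [7] also subsamples arms, for a relaxed problem with infinite groups. [8] uses subsampling to find good arms.

Our counting rule adapts multilevel Monte Carlo with selective refinement [9], [10], which estimates a probability to a prescribed accuracy. Here the threshold, the accuracy and the variances are all unknown, and the final answer must be exact.

We follow [11] in measuring algorithms on randomly permuted instances. For best-arm identification this benchmark was recently determined [12], [13]. [14] shows that it can be unattainable, by a logarithmic factor, in a noisy threshold problem with many distinct values. Our Lemma 4(a) is a version of the arm-swapping argument of [15], and we use the standard divergence decomposition [16].

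To our knowledge, no matching instance-dependent bounds were known for $k$-NN mode estimation.

## III. PROBLEM FORMULATION

An instance is a matrix $D=(d_{ij})_{i\ne j}$ with entries in $[0,1]$. Its $i^{th}$ row $d^i$ has $N=n-1$ entries, and $v_i$ denotes the $k^{th}$ smallest of them. The *mode* $i^*$ is the strict minimizer of $v_i$. Put $K=n-k$, $\Delta_i=v_i-v_{i^*}$ for $i\neq i^*$, and $\Delta_{i^*}=\min_{i\ne i^*}\Delta_i$.

**Regime 1 :** Each distance is an average of $m$ coordinate terms in $[0,1]$. As in [1], we may sample a random term for one query, or evaluate the distance exactly for $m$ queries.

**Regime 2 :** A query returns $d_{ij}$ plus independent, centred, 1-sub-Gaussian noise. Here we set $m=\infty$.

Let $\delta\le 0.01$. An algorithm is *$\delta$-correct* if it stops almost surely whenever a mode exists and, on every matrix, returns an index that is not a strict minimizer with probability at most $\delta$. We write

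$$L=\ln(1/\delta),\qquad \chi(\varepsilon)=\min(\varepsilon^{-2},m).$$

The letters $C,c$ denote positive absolute constants that may change between occurrences. Subscripted constants are fixed.

## IV. ALGORITHM FOR REGIMES 1 AND 2

Algorithm 1 runs in independent epochs $s=1,2,\dots$. Epoch $s$ uses

$$\gamma=C_0\ln(n(s+1)),\qquad \lambda=L+\gamma\le\gamma L,$$

with $C_0$ large. The subroutine LowerBound$(x,k,T)$ uses a budget $T\le2^s$ to bound the $k^{th}$ smallest entry of a row $x$ from below. Applied to $1-d^i$ with rank $K$, it bounds $v_i$ from above. In that call $k$ and $K$ exchange roles.

**Algorithm 1** CertifiedMode

```
for s = 1, 2, ... do
    set ℓ[i] ← 0 and T[i] ← 1 for every row i
    loop
        i1, i2 ← rows with the smallest and second smallest ℓ
        i ← whichever of i1, i2 has the smaller T
        if T[i] plus the budgets used in this epoch exceeds 2^s: exit loop
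        ℓ[i] ← max(ℓ[i], LowerBound(d^i, k, T[i]));  T[i] ← 2T[i]
    if 1 − LowerBound(1 − d^{i1}, K, 2^s) < ℓ[i2]: return i1
```

**Estimates.** LowerBound has levels $t=0,\dots,t^*$, where $t^*$ is the least $t$ with $4^t\ge\min(m,100nT)$. Let $h_t=2^{-t}$. If $4^t<m$, then $\hat x_t(j)$ is the mean of $\lceil\gamma4^t\rceil$ samples of entry $j$, and $e_t=h_t$. Otherwise $\hat x_t(j)$ is exact and $e_t=0$. Each estimate is drawn at most once per call. Every reading of it is charged $\chi(h_t)$ *units*.

**Probes and cuts.** Let $\ell$ be the current bound. A level-$t$ *probe* of $j$ reads $\hat x_0(j),\dots,\hat x_t(j)$ in order, and stops early if $|\hat x_r(j)-\ell|>9h_r$. For $|z-\ell|\le6h_t$, the level-$t$ *cut at $z$* is the set of entries whose probe would end with an estimate below $z$. Each entry has an independent uniform priority $U_j\in[0,1]$, and $S_\rho=\{j:U_j\le\rho\}$.

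**Counting rule.** For sets $A,A'$ and a power of two $\rho\in[1/n,1)$, let $M=|(A\triangle A')\cap S_\rho|$ and

$$W_\rho(A,A')=\rho^{-1}\Big(|A'\cap S_\rho|-|A\cap S_\rho|+C_1\sqrt{\lambda(M+\lambda)}\Big).$$

Let $W_1(A,A')=|A'|-|A|$. Consider a chain $A_{-1},A_0,\dots,A_t$, where $A_{-1}$ is empty or the whole row and $A_r$ is a level-$r$ cut. Consider also rates $\rho_r$ such that all of $S_{\rho_r}$ was probed at level $r$ and, if $r\geq1$, at level $r-1$. If $A_t$ is the cut at $z$ and

$$|A_{-1}|+\sum_{r=0}^tW_{\rho_r}(A_{r-1},A_r)<k-\lambda,\tag{1}$$

the rule proposes $z-e_t$.

**Listing rule.** Let $\underline x_j$ be the largest value $\hat x_r(j)-e_r$ read so far. The rule proposes $z$ if, for some integer $1\le f\le L$, there is a list of $K-1+f$ entries with $\underline x_j\ge z$ and

$$\sum_{j\text{ listed}}\chi\big((\underline x_j-z)\sqrt{f/L}\big)\le T.$$

To *verify* a list, we take $\lceil8\gamma(L/f)(\underline x_j-z)^{-2}\rceil$ fresh samples of each listed $j$ and require their mean to exceed $(\underline x_j+z)/2$. If this number exceeds $m$, we evaluate $x_j$ instead and require $x_j\ge z$.

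**Algorithm 2** LowerBound$(x,k,T)$

```
draw the priorities;  ℓ ← 0
for t = 0, ..., t* do
    probe entries in increasing order of priority,
        halting before this level's charge exceeds T units
    ℓ ← the maximum of ℓ and all proposals of the two rules
if ℓ came from a list and that list fails verification: return 0
return ℓ
```

Levels with $3N4^t\le T$ probe every entry and together use $O(T)$ units. There are at most $\gamma$ other levels. Including verification, a call therefore makes at most $C\gamma^2T$ queries.

## V. CORRECTNESS OF ALGORITHM 1

In the analysis we name the entries of a row by rank, so that $x_1\le\dots\le x_N$, and we imagine all estimates drawn in advance. Entry $j$ is *corrupt* if $|\hat x_t(j)-x_j|>e_t$ for some $t$. Entries are corrupt independently, each with probability at most $2(t^*+1)e^{-\gamma/2}\le1/(100n)$.

An entry that is not corrupt lies in the level-$t$ cut at $z$ exactly when $\hat x_t(j)<z$. Indeed, after an early stop at $r$, both $\hat x_r(j)$ and $\hat x_t(j)$ are more than $7h_r$ from $\ell$, on the same side.

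*Lemma 1: For $C_1$ large, the following holds with probability at least $1-\delta/(20n(s+1)^3)$. Fewer than $\lambda$ entries are corrupt, and for all rates $\rho$ and all $A,A'$ that are cuts, empty or the whole row,*

$$0\le W_\rho(A,A')-(|A'|-|A|)\le C\Big(\sqrt{\lambda|A\triangle A'|/\rho}+\lambda/\rho\Big).\tag{2}$$

**Proof :** The first claim fails with probability at most $100^{-\lambda}$. Now condition on the estimates. There are at most $n(t^*+1)$ sets $\{j:\hat x_t(j)<z\}$, and they do not depend on the priorities. Take two of them and put $V=|A\triangle A'|$. By Bernstein's inequality, except with probability $4e^{-\lambda}$, both $|A'\cap S_\rho|-|A\cap S_\rho|$ and $M$ are within $C(\sqrt{\rho V\lambda}+\lambda)$ of their means. A union bound over pairs and rates gives the stated probability.

Every cut differs from one of these sets in fewer than $\lambda$ entries. The same deviation bounds thus hold for cuts, with a larger $C$. They imply that $M+\lambda$ and $\rho V+\lambda$ agree up to a constant factor, and eq. 2 follows. ∎

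*Theorem 1: A call in epoch $s$ returns a value above $x_k$ with probability at most $\delta/(10n(s+1)^3)$. Hence Algorithm 1 errs with probability at most $\delta$.*

**Proof :** On the event of Lemma 1, eq. 1 gives $|A_t|<k-\lambda$. Every entry below $z-e_t$ is corrupt or belongs to $A_t$. So $x_k\ge z-e_t$.

If a list proposes $z>x_k$, at least $f$ listed entries lie below $z$. Each passes verification independently with probability at most $e^{-\gamma L/f}$, so all pass with probability at most $e^{-\lambda}$. This proves the first claim.

Epoch $s$ has at most $n(s+1)+1$ calls. Thus all bounds in all epochs are valid with probability at least $1-\delta$. The stopping rule then implies $v_{i_1}<v_i$ for every $i\neq i_1$. ∎

## VI. QUERY COMPLEXITY

Fix a sorted row $x$ and a threshold $\theta\in[0,1]$. Put $a_j=x_j-\theta$ and

$$H(\eta)=\sum_{j=1}^N\chi(\max(|a_j|,\eta)),\qquad r_w=\max(|a_{k-w}|,|a_{k+w}|)\quad(1\le w<\min(k,K)).$$

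Thus $H(\eta)$ is the cost of comparing the whole row with $\theta$ at precision $\eta$. We consider two kinds of certificate for $x_k>\theta$.

A *counting certificate* is an integer $1\le u\le k$ with $a_{k-u+1}>0$. It allows an error of about $u$ in the count. Its price is

$$\max\Big\{\frac Lu H(a_{k-u+1}),\ \max_w H(r_w)\min\Big(1,\frac{Lw}{u^2}\Big)\Big\}.\tag{3}$$

A *listing certificate* is an integer $1\le f\le L$ together with weights $y_j\in[0,1]$ on $\{j:a_j>0\}$ such that $\sum_j y_j\ge K-1+f$. Its price is

$$\max\Big\{\max_jy_jH(a_j),\ \sum_jy_j\,\chi\big(a_j\sqrt{f/L}\big)\Big\}.\tag{4}$$

Let $\Phi_k(x,\theta)$ be the least price of a certificate, or $\infty$ if $x_k\le\theta$. Define

$$Q_\delta(D)=\inf_\theta\Big[\Phi_K(1-d^{i^*},1-\theta)+\sum_{i\ne i^*}\Phi_k(d^i,\theta)\Big].\tag{5}$$

*Theorem 2: In both regimes, Algorithm 1 is $\delta$-correct and its expected number of queries is at most*

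$$C\,Q_\delta(D)\,\ln^6\!\big(n\ln(eQ_\delta(D))\big).$$

**Proof :** We use the following lemma, which is proved in Appendix A.

*Lemma 2: If $T\ge C\gamma^4\Phi_k(x,\theta)$, then LowerBound returns a value above $\theta$ with probability at least $0.9$.*

Fix $\theta$ for which the bracket in eq. 5 is at most $2Q_\delta$, and consider epoch $s$. Imagine the calls for all rows and all budgets $1,2,\dots,2^s$ generated in advance. For $i\ne i^*$, let $\sigma_i$ be the least budget whose call returns more than $\theta$, or $2^{s+1}$ if there is none. The calls are independent, so Lemma 2 gives $\mathbb E\sigma_i\le C\gamma^4\Phi_k(d^i,\theta)$.

Suppose all bounds in the epoch are valid, so that $\ell[i^*]<\theta$. As long as another row has $\ell[i]\le\theta$, both $i_1$ and $i_2$ have bounds at most $\theta$. During this phase, a call on $i\ne i^*$ has budget at most $\sigma_i$, and a call on $i^*$ has budget at most $\max_i\sigma_i$. The phase uses total budget at most $4\sum_i\sigma_i$. After it, $i_1=i^*$ and $\ell[i_2]>\theta$.

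Let $2^s\ge C\gamma^4Q_\delta$. By Markov's inequality the phase fits in the epoch with probability at least $0.9$. By Lemma 2 the last call gives an upper bound below $\theta$ with probability at least $0.9$. Allowing for invalid bounds, the algorithm stops in this epoch with probability at least $3/4$. Epoch $s$ costs at most $C\gamma^22^s$, and summing over epochs proves the theorem. ∎

**Comparison with earlier bounds.** Take $\theta$ midway between the two smallest $v_i$. In each row take $f=1$, with weight one on the entries from the target rank upward. Since $\max(|d_{ij}-\theta|,|v_i-\theta|)\ge\frac12\max(|d_{ij}-v_i|,\Delta_i)$,

$$Q_\delta(D)\le4\sum_i\sum_{j\ne i}\min\Big\{\frac{L}{\max(|d_{ij}-v_i|,\Delta_i)^2},\ m\Big\}.\tag{6}$$

The sum in Theorem 2 of [1], which suppresses the factor $L$, is at least $\sum_{i,j}\chi(|d_{ij}-v_i|)$.

That theorem is a high-probability bound. To obtain one, run $CL$ copies of Algorithm 1 with error $0.01$ in round robin, and return the first answer given by a majority. By the Markov and Hoeffding inequalities, with probability $1-\delta$ this is correct and uses $\widetilde O(LQ_{0.01})$ queries. By eq. 6, this implies the bound of [1] up to logarithmic factors. Our power of the logarithm is larger, but interleaving the two algorithms retains the better bound.

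*Example 1.* Take the origin and $n-1$ rows of an $m\times m$ Hadamard matrix scaled to $\pm\frac12$, with $d_{ij}=\|\mathbf x_i-\mathbf x_j\|^2/m$ and $k\ge2$. Distances to the origin are $\frac14$ and all others are $\frac12$. Take $\theta=\frac38$, with $u=K$ for the origin and $u=k-1$ elsewhere. This gives $Q_\delta=O(Ln^2/k)$. For fixed $\delta$ and $k=n/2$ this is linear in $n$, whereas eq. 6 is of order $n^2$ and the bound of [1] is of order $n^2m$.

*Example 2.* In Regime 2, let $k=n/2$ and let consecutive entries of each sorted row differ by $\Theta(1/n)$. At the midpoint threshold, $H(\eta)=O(\eta^{-2}+n/\eta)$ and $r_w=\Omega(\Delta_i+w/n)$. Taking $u=\lceil cn\Delta_i\rceil$ gives $Q_\delta=O(L\sum_i\Delta_i^{-2})$. This is the usual best-arm bound for the case where every $k^{th}$ neighbour is known in advance. Eq. 6 is at least of order $L\sum_in/\Delta_i$.

## VII. LOWER BOUNDS

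In this section samples are $\mathcal N(d_{ij},1)$, or else Bernoulli$(d_{ij})$ with all matrices restricted to $[\frac14,\frac34]$. The latter is the noise that binary coordinates produce in Regime 1. An algorithm sees only samples and exact evaluations, and must be $\delta$-correct on all such matrices.

Shuffle each row of $D$ independently and uniformly. Let $\mathrm{cost}(\mathcal A,D)$ be the least $T$ such that $\mathcal A$ stops within $T$ queries with probability at least $\frac12$. This is at most twice the expected number of queries. The algorithm may be designed with full knowledge of $D$, but not of the shuffle.

Fix an integer $1\le b\le\lceil\log_2n\rceil$. In each row $i\ne i^*$, divide the ranks $k-1,k-2,\dots$ into consecutive *blocks* of length $b$, ignoring any remainder. In row $i^*$, do the same with the ranks $k+1,k+2,\dots$. A *$b$-rounding* of $D$ selects some blocks and gives all entries of each the value of its member nearest to rank $k$. This preserves every $v_i$. The only 1-rounding of $D$ is $D$. Put

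$$\kappa=\max\{1,\min(k,K)/L\}.$$

*Theorem 3: Every $D$ with a mode has a $b$-rounding $D^\circ$ such that $Q_\delta(D^\circ)\le b^2Q_\delta(D)$ and every $\delta$-correct $\mathcal A$ satisfies*

$$\mathrm{cost}(\mathcal A,D^\circ)\ge\frac{c\,Q_\delta(D)}{\kappa^{1/(2b+2)}\ln^8n}.\tag{7}$$

For $b=\lceil\log_2n\rceil$ the power of $\kappa$ is at most 2, so Theorems 2 and 3 match up to logarithmic factors. For $b=1$ they match up to $\widetilde O(\kappa^{1/4})$ on $D$ itself. In particular, Algorithm 1 is optimal up to logarithmic factors on every instance when $\min(k,K)\le L\,\mathrm{polylog}\,n$.

**Proof :** We use the following lemma, which is proved in Appendix B.

*Lemma 3: Let $x$ be a row in which every block below rank $k$ that lies entirely at or below $\theta$ is constant. Suppose an algorithm always spends at most*

$$T\le c\,\Phi_k(x,\theta)\big/\big(\kappa^{1/(2b+2)}\ln^8n\big)$$

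*queries on this shuffled row. Then there are a partition of the entries into groups and a random modification $x'$ of $x$ such that:*

1. *the $k^{th}$ smallest entry of $x'$ is at most $\theta$ with probability at least $1-\delta$;*
2. *given the set of positions of each group, the likelihood ratio of the answers under $x'$ against $x$ is at least $e^{-L/8}$, with probability at least $0.9$ under $x$.*

For any rounding and any threshold, $H$ grows by a factor of at most $b$, and positive gaps $a_j$ do not shrink. The new $r_w$ is at least the old $r_{w'}$ for some $w'\in[w/b,w]$. Hence $Q_\delta(D^\circ)\le b^2Q_\delta(D)$.

Write $Q=Q_\delta(D)$, and let $F_1(\theta)$ and $F_2(\theta)$ be the first term and the sum in eq. 5. Each certificate is admissible on an open set of thresholds, where its price is continuous. So the sets $\{F_1\ge Q/2\}$ and $\{F_2\ge Q/2\}$ are closed. They cover $[v_{i^*},v_{i^*}+\Delta_{i^*}]$ and contain its left and right endpoint respectively. By connectedness they share a point $\theta$.

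Round the blocks that lie at or below $\theta$ in rows $i\ne i^*$, and those at or above $\theta$ in row $i^*$. This moves entries towards $\theta$ and changes no positive gap, so no price at $\theta$ decreases. Let $\Phi_i$ be the new least price of row $i$.

Suppose $T=\mathrm{cost}(\mathcal A,D^\circ)$ violates eq. 7, and halt $\mathcal A$ before it exceeds $T$ queries. Some row $i\ne i^*$ receives at most $2T\Phi_i/Q$ queries in expectation. Halt also before this row receives more than $40T\Phi_i/Q$. The halted algorithm returns $i^*$ with probability at least $0.5-0.05-\delta\ge0.44$.

Lemma 3 applies to row $i$ and to the reflection of row $i^*$. Modify these rows independently. Their likelihood ratios multiply, so $i^*$ is now returned with probability at least $0.24e^{-L/4}>3\delta$. But the modified matrix has $v_i\le\theta\le v_{i^*}$ with probability at least $1-2\delta$. This contradicts $\delta$-correctness. ∎

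The loss on unrounded instances cannot be removed by a better algorithm.

*Theorem 4: In Regime 1 with $m\ge n^3$, for every $\delta$-correct $\mathcal A$ there are an instance $D$ and a $\delta$-correct $\mathcal A'$ with $\mathrm{cost}(\mathcal A,D)\ge c\,\kappa^{1/4}\,\mathrm{cost}(\mathcal A',D)$.*

Appendix C contains the proof.

## VIII. FUTURE WORK

We have not optimized the logarithmic factors, and Theorem 4 covers only Regime 1. It would also be useful to determine how the complexity changes when the distances are promised to be symmetric or Euclidean.

## APPENDIX A: PROOF OF LEMMA 2

Write $\Phi=\Phi_k(x,\theta)$. Except with probability $0.02$, no entry is corrupt and eq. 2 holds. We work on this event. Since $\underline x_j\le x_j$, verification then fails with probability at most $ne^{-\gamma}\le0.01$. We assume that $\ell\le\theta$ throughout the call and derive a contradiction, outside further events of total probability at most $0.07$.

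**Which entries are probed.** Call level $t$ *centred* if it starts with $\ell\ge\theta-4h_t$. Level 0 is centred. At a centred level, $\hat x_r(j)$ is read only if $|x_j-\ell|\le20h_r$, and hence only if $|a_j|\le24h_r$. Charges grow geometrically, so the probe of $j$ costs at most $C\chi(\max(|a_j|,24h_t))$. This bound does not depend on the priorities.

Put $\rho_t=1$ if $3N4^t\le T$. Otherwise let $\rho_t$ be the largest power of two not exceeding

$$\min\{1,\ T/(C_2\gamma H(24h_t))\},$$

with $C_2$ large. The rates are nonincreasing. Apply Markov's inequality to the sum of the cost bounds over $S_{\rho_t}$, at each of the at most $\gamma$ levels of the second kind. Except with probability $0.01$, every centred level $t$ probes all of $S_{\rho_t}$.

**Case 1: $\Phi$ is attained by a counting certificate with $u>2\lambda$.** Let $z^*=x_{k-u+1}$, $\varepsilon=z^*-\theta$ and $B=\{1,\dots,k-u\}$. For $t\ge-1$, with $h_{-1}=2$, let

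$$\nu_t=\min\big(|\{j\in B:x_j\ge z^*-3h_t\}|,\ |\{j\notin B:x_j\le z^*+3h_t\}|\big).$$

This sequence is nonincreasing. We show by induction that $\ell\ge z^*-2e_t$ after level $t$.

Level $t$ starts with $z^*-4h_t\le\ell\le\theta$. So it is centred and $\varepsilon\le4h_t$. The cuts $A_t^-$ at $z^*-e_t$ and $A_t^+$ at $z^*+2h_t$ are both available, and $A_t^-\subseteq B\subseteq A_t^+$. One of them, which we call $A_t$, differs from $B$ in at most $\nu_t$ entries. Choose $A_{-1}$, empty or the whole row, in the same way.

We claim that

$$H(24h_t)\min\{1,\ L(\nu_{t-1}+u)/u^2\}\le3\Phi.\tag{8}$$

If $\nu_{t-1}<2u$, this follows from the first term of eq. 3. Otherwise put $w=\nu_{t-1}-u\ge(\nu_{t-1}+u)/3$. The ranks $k\pm w$ exist and their entries lie within $6h_t$ of $z^*$. Thus $r_w\le10h_t$, and the second term of eq. 3 gives the claim.

By eq. 8 and $\lambda\le\gamma L$, either $\rho_t=1$ or

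$$\rho_t\ge\Lambda\lambda(\nu_{t-1}+u)/u^2,\qquad \Lambda=T/(6C_2\gamma^2\Phi).$$

In particular $\rho_t\geq1/n$. Consider the chain $A_{-1},\dots,A_{t-1},A_t^-$ and put $q=|B\setminus A_t^-|$. The symmetric difference at a step $r<t$ has size at most $2\nu_{r-1}$. At the last step it has size at most $\nu_{t-1}+q$.

A step of rate 1 has no error. By eq. 2, each of the at most $\gamma$ other steps has error at most $Cu/\sqrt\Lambda$, plus $q$ at the last step. Here we used $C\sqrt{\lambda q/\rho}\le q+C^2\lambda/\rho$. Since $\Lambda$ is at least a large multiple of $\gamma^2$, the left side of eq. 1 is at most

$$|A_t^-|+q+u/2=k-u/2<k-\lambda.$$

So $z^*-2e_t$ is proposed, which completes the induction.

If $e_{t^*}=0$, we obtain $\ell>\theta$. Otherwise $m>4^{t^*}\ge100nT$, while $\chi(\varepsilon)\le H(\varepsilon)\le u\Phi/L\le nT$. Thus $\varepsilon\ge10h_{t^*}$, and again $\ell>\theta$.

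**Case 2: all other certificates.** A counting certificate with $u\le2\lambda$ yields a listing certificate with $f=\min(u,\lfloor L\rfloor)$ and $y_j=1$ for $j>k-u$. Its price is at most $\max(L/u,2)H(a_{k-u+1})\le4\gamma\Phi$. So in this case we always have a listing certificate $(f,y)$ of price $\Psi\le4\gamma\Phi$.

Let $R=\{j:U_j\le100y_j\}$. Except with probability $0.04$, the following three statements hold.

- $|R|\ge K-1+f$. Suppose the entries with $100y_j\ge1$ fall short of this number by $d\ge1$. The number of other entries in $R$ has mean at least $100d$ and variance at most its mean, so Chebyshev's inequality applies.
- $16\sum_{j\in R}\chi(a_j\sqrt{f/L})\le T$, by Markov's inequality.
- Every $j\in R$ has $a_j\ge4e_{t^*}$. An entry violating this has $H(a_j)\ge nT$, and so $y_j\le\Psi/(nT)$.

Let $j\in R$. By eq. 4 and the choice of $\rho_t$, it is probed at every centred level with $24h_t\ge a_j$. If that probe stops early at $r$, then $a_j>8h_r-4h_t\ge4h_r$. Whether or not it stops early,

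$$\underline x_j\ge x_j-\max(2e_t,a_j/2).\tag{9}$$

The first level with $h_t\le a_j/4$ still has $24h_t\ge a_j$, and $\underline x_j$ never decreases. Hence eq. 9 holds for all $j\in R$ after level $t$, provided all levels so far were centred.

Eq. 9 gives $\underline x_j-(\theta-2e_t)\ge a_j/2$. So the listing rule proposes $\theta-2e_t$, and the next level is centred too. After the last level, $\underline x_j\ge\theta+a_j/2$ for all $j\in R$. The rule then proposes $\theta+\min_{j\in R}a_j/4>\theta$, a contradiction. ∎

## APPENDIX B: PROOF OF LEMMA 3

Measure all values from $\theta$, so that $\theta=0$, and write $\Phi=\Phi_k(x,0)$. If $x_k\le0$, take $x'=x$. Assume now that $x_k>0$. The other rows count as part of the algorithm's randomness, which we include in the transcript. Let $P$ be the law under $x$.

We use $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$. In both noise models, the log-likelihood ratio $Z$ of one sample between means $d$ and $d'$ satisfies

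$$\mathbb E_d\,e^{aZ}\le\exp\big(C(|a|+a^2)(d-d')^2\big)\quad\text{for all real }a.\tag{10}$$

For Bernoulli samples this follows from Hoeffding's lemma. In particular, each sample contributes at most $C(d-d')^2$ to the divergence.

Let $N_j$ be the number of queries spent on entry $j$, and let $\Gamma=C_3\ln n$ with $C_3$ large. Define

$$\xi_j(\eta)=\min\{1,\Gamma N_j/\chi(\eta)\},\qquad\pi(\eta)=\min\{1,\Gamma T/H(\eta)\}.$$

Entry $j$ becomes *examined at scale $\eta$* when a request raises $\xi_j(\eta)$ to 1, just before that request is answered. Until then it has given at most $\eta^{-2}/\Gamma$ samples and no exact value.

*Lemma 4: The following hold for any shuffled row.*

*(a) If $|x_j|\le\eta$, then $\mathbb E\xi_j(\eta)\le5\pi(\eta)$.*

*(b) Moving each entry $j$ of a set by at most $2\eta_j$ changes the joint law of positions and transcript by $\mathsf h^2\le C\sum_j\mathbb E\xi_j(\eta_j)$.*

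*(c) Let $P'$ arise by moving at most two entries by at most $2\eta$. If an event $E$ is decided by the time one of them is examined at scale $\eta$, or the run ends, then $P(E)\le2P'(E)+n^{-10}$.*

**Proof :** (a) Take $j'\ne j$ and $\eta'=\max(|x_{j'}|,\eta)$. Stop when $j$ or $j'$ is examined at scale $\eta'$. Let $\alpha,\beta$ be the expectations of $\xi_j(\eta'),\xi_{j'}(\eta')$ in the stopped run. Since the shuffle is uniform, swapping the two values exchanges $\alpha$ and $\beta$. By Minkowski's inequality and the divergence decomposition,

$$(\sqrt\alpha-\sqrt\beta)^2\le\mathsf h^2\le C(\alpha+\beta)/\Gamma\le(\alpha+\beta)/10.$$

Hence $\alpha\le4\beta$. The final $\xi_j(\eta)$ is at most the sum of the two stopped quantities. So $\chi(\eta')\,\mathbb E\xi_j(\eta)\le5\Gamma\,\mathbb EN_{j'}$, which also holds for $j'=j$. Sum over $j'$.

(b) Let $\Sigma=\sum_j\mathbb E\xi_j(\eta_j)$. Stop when a moved entry is examined at its scale, and call this event $E$. The stopped laws have $\mathsf h^2\le C\Sigma$. Also $P(E)\le\Sigma$, and hence $P'(E)\le C\Sigma$. Continuing the run adds at most $P(E)+P'(E)$ to $\mathsf h^2$.

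(c) Apply the supermartingale maximal inequality to eq. 10 with $a=c\Gamma$. The stopped log-likelihood ratio exceeds $\ln2$ with probability at most $n^{-10}$. ∎

Given the set of positions of each group, the groups are shuffled independently. Let $P_g$ be the law of these sets and the transcript when only group $g$ undergoes some random modification. Let $Y_g$ be its likelihood ratio against $P$. If several groups are modified independently, the likelihood ratio is the product of their $Y_g$. Every such product has expectation at most 1.

*Lemma 5: Suppose $\sum_g\mathsf h^2(P,P_g)\le\Sigma\le cL/\ln n$, and let $X=\{g:Y_g<\frac12\}$. With probability at least $0.98$, we have $|X|\le1200\Sigma$ and $\prod_{g\notin X}Y_g\ge e^{-L/32}$.*

**Proof :** We have $P(Y_g<\frac12)\le12\,\mathsf h^2(P,P_g)$, so the first claim fails with probability at most $0.01$.

Put $\omega=n^{-20}$ and $\Xi=-\sum_g\ln(Y_g+\omega)$. For $y\geq0$,

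$$y-1-\ln(y+\omega)\le C\ln n\,(\sqrt y-1)^2.$$

Also $\mathsf h^2(P,P_g)=\mathbb E(\sqrt{Y_g}-1)^2+1-\mathbb EY_g$. Thus $\mathbb E\,\Xi\le C\Sigma\ln n$. Expanding the product gives $\mathbb Ee^{-\Xi}\le(1+\omega)^N$.

The variable $\Xi+e^{-\Xi}-1$ is nonnegative, and it exceeds $L/2000$ when $\Xi>L/64$. By Markov's inequality, $\Xi\le L/64$ with probability at least $0.99$. Finally, $\prod_{g\notin X}Y_g\ge e^{-\Xi}(1+2\omega)^{-N}$. ∎

Let $J_0$ be the set of positive entries of rank at most $k$. Put $\mu=c_1L/\ln n$ with $c_1$ small. The constant in Lemma 3 is chosen after $c_1$.

**Case 1: $\sum_{j\in J_0}\pi(x_j)\le\mu$.** We show that an algorithm that defeats the following modification yields a cheap listing certificate.

Let all groups be singletons, and let $Y_j$ correspond to setting the positive entry $x_j$ to zero. Choose a set $J$ of $|J_0|$ positive entries with probability proportional to $n^{-10|J\triangle J_0|}$, and set them to zero. The normalizing constant is at most $1.01$, and property 1 holds surely.

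Define the *evidence* on $j$ as $I_j=N_jx_j^2$, or $I_j=\infty$ if $j$ was evaluated exactly. By eq. 10 and the maximal inequality, with probability at least $0.99$ every $j$ satisfies $\ln Y_j\ge-CI_j-10\ln n$.

By Lemma 4, Lemma 5 applies to $J_0$ with $\Sigma=C\mu$, giving a set $X\subseteq J_0$. Among the $|X|+K-1$ entries of $X\cup\{k+1,\dots,N\}$, let $J'$ be the $|X|$ with the least evidence. Keep only the term $J=(J_0\setminus X)\cup J'$ of the mixture. With probability at least $0.97$, we have $|X|\le C\mu$ and the likelihood ratio is at least

$$\exp\Big(-0.01-30|X|\ln n-\frac L{32}-C\sum_{j\in J'}I_j\Big)\ge\exp\Big(-\frac L{16}-C\sum_{j\in J'}I_j\Big).$$

Suppose property 2 fails. Then with probability at least $0.07$, both $|X|\le C\mu$ and $\sum_{J'}I_j\ge cL$. On this event there is a power of two $f\le|X|$ such that $f$ members of $J'$ have evidence at least $\iota_f=cL/(f\ln n)$. The $K-1$ candidates outside $J'$ have at least as much. For $c_1$ small, $f\le L$ and $\iota_f\ge1$.

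Fix a value of $f$ for which this happens on an event $E$ of probability at least $c/\ln n$. Set $y_j=P(I_j\ge\iota_f\mid E)$, so that $\sum_jy_j\ge K-1+f$. The inequality $I_j\ge\iota_f$ implies

$$\xi_j(x_j)=1\quad\text{and}\quad\chi\big(x_j\sqrt{f/L}\big)\le CN_j\ln n.$$

By Lemma 4(a) and $\sum_jN_j\le T$, the listing certificate $(f,y)$ has price at most $CT\ln^2n<\Phi$. This is impossible.

**Case 2: $\sum_{j\in J_0}\pi(x_j)>\mu$.** Since $\sum_{u\le N}1/u\le3\ln n$, some counting certificate $u$ has $u\,\pi(x_{k-u+1})>\mu/(3\ln n)$. Take the largest such $u$. With $C'$ denoting constants that depend on $c_1$,

$$\sum_{j\in J_0,\,j\le k-u}\pi(x_j)\le\mu,\qquad L\le C'u\ln^2n,\qquad\frac LuH(x_{k-u+1})\le C'T\ln^3n.\tag{11}$$

The last quantity is below $\Phi$. By eq. 3, some $w$ therefore has $H(r_w)\min(1,Lw/u^2)\ge\Phi$. Put $\eta=r_w$, $\pi=\pi(\eta)$ and $\tau=T/\Phi$. Since $H(\eta)\le H(x_{k-u+1})$,

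$$w\ge\frac{u}{C'\tau\ln^3n},\qquad\pi\le\Gamma\tau\min\Big(1,\frac{Lw}{u^2}\Big).\tag{12}$$

The hypothesis on $\tau$ now gives $w\ge40b(u+L)$ and $3000(b+1)\pi\le\frac12$. Since $n>w$, it also forces $n$ to exceed any prescribed constant.

*The modification.* Consider the blocks contained in the ranks $k-w,\dots,k-u$. Discard the one, if any, that has both positive and nonpositive entries. There remain $G$ blocks, with $w/(2b)\le G\le w$. Add to each a distinct *partner* from the ranks $k+1,\dots,k+w$, forming a *large group*. Let $\Omega$ be the union of these groups. Its entries lie in $[-\eta,\eta]$. All other entries form singleton groups.

To modify a group, first set its positive entries of rank at most $k-u$ to zero. In a large group the block now has a common value $\alpha\le0$. Then, with probability $p=20(u+L)/G\le1$, give the partner the value $\alpha$.

For the analysis, stop just before more than $500\pi|\Omega|$ entries of $\Omega$ become examined at scale $\eta$. By Lemma 4(a), this has $P$-probability at most $0.01$. The laws below are those of the stopped transcript and the position sets.

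Fix a large group $g$. Let $P^0$ be the law after the first step of its modification, and $P^1$ the law when the partner is changed as well. Thus $P_g=(1-p)P^0+pP^1$.

*A whole group is rarely examined.* Let $q_i$ be the $P^1$-probability that at least $i$ members of $g$ are examined. Fix $j\in g$ and $j'\in\Omega\setminus g$. Let $E_{j'}$ be the event that $j'$ and at least $i$ members of $g$ are examined.

Consider the event that $j$ is the $(i+1)^{th}$ member to be examined. The part of it in which $j'$ is examined before $j$ lies in $E_{j'}$. For the other part, swap the values of $j$ and $j'$. Lemma 4(c) and the symmetry of the shuffle and the stopping rule bound its probability by $2P^1(E_{j'})+n^{-10}$.

There are at least $|\Omega|/2$ choices of $j'$, and the stopping rule gives $\sum_{j'}P^1(E_{j'})\le500\pi|\Omega|q_i$. Averaging over $j'$ and summing over $j$, we get $q_{i+1}\le3000(b+1)\pi q_i+n^{-9}$. Therefore

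$$q_{b+1}\le(Cb\pi)^{b+1}+2n^{-9}.$$

*The modification is hard to detect.* Under $P^1$ all members of $g$ have value $\alpha$. Giving any one of them the partner's original value produces the law $P^0$. Apply Lemma 4(c) to each member, on the event that it is never examined. For every event $F$ this gives

$$P^1(F)\le q_{b+1}+(b+1)\big(2P^0(F)+n^{-10}\big).$$

Let $R=dP^1/dP^0$, with the value $\infty$ on the singular part, and take $F=\{R>4(b+1)\}$. Then $P^0(F)\le P^1(F)/(4(b+1))$, so $P^1(F)\le2q_{b+1}+2n^{-9}$.

The set $F$ contributes at most $pP^1(F)$ to $\mathsf h^2(P^0,P_g)$. Outside $F$,

$$\big(\sqrt{1+p(R-1)}-1\big)^2\le p^2(R-1)^2\le Cbp^2(\sqrt R-1)^2.$$

The first step leaves $H(\eta)$ unchanged, so Lemma 4 gives $\mathsf h^2(P^0,P^1)\le C\pi$. Hence

$$\mathsf h^2(P^0,P_g)\le Cbp^2\pi+Cp\big((Cb\pi)^{b+1}+n^{-9}\big).$$

We sum this over the large groups, using eqs. 11 and 12 and the inequality $u\min(1,Lw/u^2)\le\sqrt{Lw}\le L\sqrt\kappa$. The sum is at most

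$$C'\tau L\ln^7n+C'L\sqrt\kappa\,\ln^2n\,(Cb\Gamma\tau)^{b+1}+Cn^{-8}\le\mu,$$

because $\tau\le c\,\kappa^{-1/(2b+2)}/\ln^8n$. By Lemma 4 and eq. 11, the first steps of all groups contribute at most $C\mu$ in total. The triangle inequality for $\mathsf h$ now gives $\sum_g\mathsf h^2(P,P_g)\le C_4\mu$, with $C_4$ independent of $c_1$.

*Conclusion.* Choose a set $X$ of at most $1200C_4\mu$ groups with probability proportional to $n^{-10|X|}$. Obtain $x'$ by modifying all other groups independently. By Lemma 5, with probability at least $0.97$ the run is not stopped and the likelihood ratio is at least

$$n^{-12000C_4\mu}e^{-L/32}/1.01\ge e^{-L/8}.$$

This is property 2.

For $c_1$ small, $b|X|\le L$. So at least $k-u-L$ of the entries of rank at most $k-u$ are nonpositive in $x'$. Given $X$, the number of changed partners is binomial with mean at least $19(u+L)$. By Chernoff's bound it is at least $u+L$ with probability at least $1-\delta$. This is property 1. ∎

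## APPENDIX C: PROOF OF THEOREM 4

If $\kappa$ is bounded by a constant, take $\mathcal A'=\mathcal A$. Assume that $\kappa$ is large and, at first, that $k\le n/2$. Put

$$u=\lceil\sqrt{kL}\rceil,\qquad k_0=k-\lceil k/2\rceil-10u\ge0,\qquad\zeta=\delta/(mk).$$

For $A\subseteq\{1,\dots,k\}$, define $D_A$ as follows.

- Row 1 has $k-1$ entries equal to $\frac14$ and one equal to $\frac12$.
- Row 2 has $k_0$ entries equal to $\frac14$ and $k$ *middle* entries. The $j^{th}$ middle entry is $\alpha_j=\frac12-\zeta j/k$ if $j\in A$, and $\frac12+\zeta$ otherwise.
- All other entries of the matrix equal $\frac34$.

The mode is 1 if $|A|<k-k_0$, and 2 otherwise. Call $A$ *typical* if $|A|\le k/2+5u$.

**An algorithm tailored to a typical $A$.** Estimate all distances to within $1/20$, with total failure probability $\delta/4$. Since $L\le k$, this takes $O(n^3)=O(m)$ queries. Check that each row has the same numbers of estimates within $1/10$ of $\frac14$, $\frac12$ and $\frac34$ as $D_A$ has entries. Evaluate the entry of row 1 that is near $\frac12$, and check that it equals $\frac12$.

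Next, evaluate each of the $k$ entries of row 2 that are near $\frac12$, independently with probability $\rho=\sqrt{L/u}$. Check that the values found, other than $\frac12+\zeta$, are distinct members of $\{\alpha_j:j\in A\}$. If all checks pass, return 1. Otherwise run Algorithm 1 with error $\delta/2$.

Suppose the estimates are accurate and the first two checks pass, but 1 is not the mode. Then at least $|A|+5u$ of those $k$ entries are at most $\frac12$. Either $2u$ of them lie outside $\{\alpha_j:j\in A\}$, or they contain at least $3u/2$ disjoint pairs of equal values. The last check passes with probability at most $e^{-3u\rho^2/2}\le\delta/4$. So this algorithm is $\delta$-correct. Its cost on $D_A$ is $O(mk\rho)=O(mk\kappa^{-1/4})$.

**No algorithm is fast for every typical $A$.** Suppose $\mathrm{cost}(\mathcal A,D_A)\le T\le mk$ for all typical $A$. Halt $\mathcal A$ before it exceeds $T$ queries, and let $F$ be the event that it returns 1. Let $A$ contain each $j$ independently, with probability $\frac12$ under $P$ and $\frac12+15u/k$ under $P'$.

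Replace all samples of middle entries by samples with mean $\frac12$. This changes probabilities by at most $T\zeta\le\delta$. Hoeffding's inequality and correctness then give $P(F)\ge0.47$ and $P'(F)\le3\delta$. So the divergence between the transcripts is at least $L/10$.

Only exact evaluations now carry information about $A$. Even with the shuffle disclosed, each contributes at most $C(u/k)^2\le CL/k$ to the divergence, and there are at most $T/m$ of them. Hence $T\ge cmk$, which proves the theorem for $k\le n/2$.

For $k>n/2$, build rows 1 and 2 with $K$ in place of $k$, and replace each of their entries $d$ by $1-d$. The same argument applies with the answers 1 and 2 exchanged. ∎
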